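# Ordering Calls under a Pathwise Budget: LLM Routing with Power-Law Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program tells a budgeted router how often to call each language model, but not when. We determine the asymptotically best order when service halts at the first budget crossing and charges have power-law tails of index $1<\alpha<2$. For $T$ tasks and a budget that requires mixing two models, the optimal expected solved count is the value of the linear program plus an explicit multiple of $T^{2-\alpha}$, up to $o(T^{2-\alpha})$. The router should drive its budget per remaining task to a target as fast as possible and hold it there. Even pacing generically loses order $T^{2-\alpha}$. With two models, the target has a closed form and can put the risky calls before the predictable ones. With larger menus, the opening model reverses at most twice while the pair in use stays the same, and two reversals can occur. A router that knows none of the distributions can approach the optimal coefficient, learning the tails from two-bit labels.

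## 1 Introduction

An operator who pays for large language model (LLM) calls from a fixed budget usually has to combine models. The strong model is too expensive for every task, and the weak one would leave money unspent. Qin, Yu, Zhang, and Zhang [QYZZ26] study this problem under a *halt-after-crossing* rule, in which the first call that reaches the budget is the last one served. They are motivated by heavy-tailed response lengths, and their controller paces spending against the budget per remaining task. Their exact analysis covers one deterministic model and one two-point model whose high charge always ends service. There, predictable calls come first, and the best first model can reverse twice as the backlog grows.

A power-law tail produces charges of every size, which creates a second incentive. Suppose the budget supports a mix of a cheap, erratic model and a dearer, predictable one. The erratic calls could go last, when an enormous charge can destroy little service. They could also go first, when a large charge can still be absorbed by downgrading later calls. Mean costs cannot separate these plans, because both use the same mix. We therefore ask: *in what order should a router make its calls, and how much is that order worth?*

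We answer this question for any finite menu in general position, with one call per task. We make three contributions.

First, we compute the optimal value to second order (Theorem 1). Both incentives act at scale $T^{2-\alpha}$, and one explicit function weighs them. Threshold rules on the budget per remaining task come arbitrarily close to the optimal coefficient. We also compute the loss of even pacing, the rule obtained by re-solving the linear program after every call.

Second, we describe the optimal order (Theorem 2). With two models, predictable calls still come first when the risky model is the stronger one. When it is the weaker one, the order can be completely reversed. On larger menus, a cheap model that is needed only after a very large charge can cause two reversals between the models normally in use. We give a necessary and sufficient condition for this.

Third, we show that learning the distributions costs arbitrarily little at this scale (Theorem 3). Means come from the ledger, and the tails require only two thresholds.

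Section 2 discusses earlier work, Section 3 states the model, and Section 4 presents the policy and results. Section 5 works out examples, and Section 6 lists open cases. Formal statements and proofs are in EC.1–EC.3.

**Notation.** We write $x_+=\max\{x,0\}$. The letters $c,C$ denote positive constants that do not depend on the backlog or the balance and may change between lines.

## 2 Literature Review

### 2.1 Budgeted Allocation and Re-solving

Cayci, Eryilmaz, and Srikant [CES20] credit the crossing pull and impose no limit on the number of pulls. With finite cost moments of some order above two, they show that a single arm is within $O(1)$ of optimal. With a horizon, bounded random costs, and nondegeneracy, Flajolet and Jaillet [FJ15] obtain logarithmic learning regret. In revenue management, re-solving has bounded loss under nondegeneracy [JK12].

Threshold control of the budget-to-horizon ratio appears in the multisecretary policy of Arlotto and Gurvich [AG19], and our policy has that form. Zhang [Zha26] obtains polynomial regret from degeneracy with bounded sizes. Our linear program is nondegenerate. The polynomial term comes from infinite variance, and it makes the location of the threshold matter.

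### 2.2 Heavy Tails and Control

For an uncontrolled renewal process, a second term of order $B^{2-\alpha}$ is classical [Teu68, Don20], as is the principle that one large jump drives such terms [FKZ11]. Our limiting solution is a most rapid approach path in the sense of [SS75], with an indifference point of the kind studied in [Ski78]. The proofs borrow three standard tools: smoothing a subsolution by averaging [Kry00], a Descartes rule of signs [Kar68], and median-of-means estimation [BCL13].

The closest ordering results are Proposition 2 and Theorems 2–3 of [QYZZ26]. To our knowledge, neither the second-order value nor the optimal order was known for this problem with infinite-variance costs.

## 3 Problem Statement

### 3.1 Tasks, Models, and Stopping Rule

A call to model $a$ in a finite menu $\mathcal M$ succeeds with probability $p_a$ and costs $X_a\ge0$, with mean $m_a>0$. Calls are independent, although success and cost may be dependent within a call. Each task receives one call while the balance is positive.

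Let $V_t(b)$ be the optimal expected solved count with backlog $t$ and balance $b$. It is zero if $t=0$ or $b\le0$, and otherwise
$$V_t(b)=\max_{a}\{p_a+\mathbb E V_{t-1}(b-X_a)\}.\tag{1}$$
We write $V^\pi$ for the value of a nonanticipating policy $\pi$. The ratio $b/t$ is the *pace*, and $\beta=B/T$ is the initial pace.

**Assumption 1.** For some $\alpha\in(1,2)$ and every $a$, we have $x^\alpha\Pr(X_a>x)\to\kappa_a\in[0,\infty)$ as $x\to\infty$.

Put $\gamma=2-\alpha$. Deterministic and light-tailed models have $\kappa_a=0$. Capping charges at any level $d\ge B$ leaves (1) unchanged, so capped responses are covered whenever one response can exhaust the budget. Finitely many observed i.i.d. task types also fit (1), with each map from types to models treated as one model.

### 3.2 Fluid Benchmark

For $b>0$, define
$$\Phi(t,b)=\max\Big\{\sum_ap_an_a:\ \sum_an_a\le t,\ \sum_am_an_a\le b,\ n\ge0\Big\},\tag{2}$$
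and set $\Phi=0$ for $b\le0$. Then $\Phi(t,b)=tf(b/t)$, where $f$ is piecewise linear with breakpoints $0=\mu_0<\dots<\mu_r$.

Let $\lambda_j$ be the slope to the right of $\mu_j$, with $\lambda_{-1}=\lambda_r=0$, and put $w_j=\lambda_{j-1}-\lambda_j$. We have $w_j>0$ for $j\ge1$. The weight $w_0=-\lambda_0$ is negative because a charge does no further harm once it has ended service.

Fix $1\le k<r$. Let $L$ and $H$ be the models at the breakpoints $m_L=\mu_k$ and $m_H=\mu_{k+1}$, and let $I=(m_L,m_H)$.

**Assumption 2.** Each of $\mu_1,\dots,\mu_r$ carries exactly one model on the graph of $f$, and all other points $(m_a,p_a)$ lie strictly below the graph. Also, $\kappa_L+\kappa_H>0$.

Both assumptions hold throughout, and we take $\beta\in I$. On this range (2) mixes $L$ and $H$, and $\Phi(t,b)=\nu t+\lambda b$ for constants $\nu$ and $\lambda=\lambda_k$. The reduced cost $\delta_a=\nu+\lambda m_a-p_a$ is zero for $L$ and $H$ and positive for every other model.

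## 4 Methodology

### 4.1 Pricing a Change of Pace

Let $\kappa(\cdot)$ be the affine function on $\mathbb R$ with $\kappa(m_L)=\kappa_L$ and $\kappa(m_H)=\kappa_H$. For $z>m_L$, define
$$g(z)=\frac1{\alpha-1}\sum_{j=0}^kw_j(z-\mu_j)^{1-\alpha},\qquad \sigma(z)=\sum_{j=0}^kw_j\,\kappa(\mu_j)\,(z-\mu_j)^{-\alpha}.\tag{3}$$
For $j<k$, the number $\kappa(\mu_j)$ is an extrapolation and may be negative.

At backlog $t$ and pace $z\in I$, a call to $a\in\{L,H\}$ can knock the pace below one or more breakpoints. This loses about $\kappa_at^{1-\alpha}g(z)$ in expected fluid value. The function $\sigma$ measures the benefit of running at a higher pace.

For a target $y\in I$, define the gain
$$\Gamma(\beta,y)=\int_\beta^y\Big(\frac{\beta-m_a}{z-m_a}\Big)^{\gamma}\sigma(z)\,dz,\qquad a=\begin{cases}L,&y\ge\beta,\\ H,&y<\beta.\end{cases}\tag{4}$$
The ratio in (4) is the fraction of the backlog left when calls to $a$, at their mean cost, have moved the pace to $z$. Endpoint targets are understood as limits. With suprema over $y\in I$, put
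$$\Gamma_L(\beta)=\sup_{y\ge\beta}\Gamma(\beta,y),\quad \Gamma_H(\beta)=\sup_{y\le\beta}\Gamma(\beta,y),\quad \Gamma^*=\max\{\Gamma_L,\Gamma_H\},\quad W=\frac{\kappa g-\Gamma^*}{\gamma}.\tag{5}$$

### 4.2 Target-Pace Policy

The *fluid list* at $(t,b)$ takes a solution $n$ of (2), makes $\lfloor n_a\rfloor$ calls to each model $a$, and serves any remaining tasks arbitrarily.

**Algorithm 1 (target-pace policy $\pi_y$).** Fix a compact interval $N\subset I$ with $\beta$ and $y$ in its interior.

1. While $t\ge2$ and $b/t\in N$, call $L$ if $b/t\le y$ and call $H$ otherwise.
2. Finish with the fluid list at the state reached.

*Even pacing*, denoted $\pi_{\rm ev}$, replaces the choice in step 1 by the lottery over $L$ and $H$ whose mean charge is $b/t$.

**Theorem (Informal).** *The optimal value satisfies*
$$V_T(\beta T)=Tf(\beta)-W(\beta)\,T^{2-\alpha}+o(T^{2-\alpha}).\tag{6}$$
*Target-pace policies approach this coefficient. Even pacing falls short by $(\Gamma^*(\beta)/\gamma+o(1))T^{2-\alpha}$, and $\Gamma^*$ vanishes at no more than one point of $I$.*

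### 4.3 The Order of Calls

We say that $L$ *opens* at $\beta$ if $\Gamma_L(\beta)>\Gamma_H(\beta)$, and that $H$ opens under the reverse inequality. Every optimal policy then gives all but $o(T)$ of an initial stretch of order $T$ calls to that model.

When $k=1$, which covers every two-model menu, the best target does not depend on the initial budget. If $\kappa_Lm_H>\kappa_Hm_L$, put
$$\rho=\frac{\kappa_L(p_Lm_H-p_Hm_L)}{p_L(\kappa_Lm_H-\kappa_Hm_L)}.$$
The best target is
$$y^*=\begin{cases}\dfrac{m_L}{1-\rho^{1/\alpha}},&\kappa_Lm_H>\kappa_Hm_L\text{ and }\rho<(1-m_L/m_H)^\alpha,\\[6pt] m_H,&\text{otherwise.}\end{cases}\tag{7}$$
The target $m_H$ means making the $L$ calls first and the $H$ calls last.

**Remark 1.** When $k\ge2$, two targets can compete. As the backlog grows at a fixed large budget, the opening model can be $L$, then $H$, then $L$ again, while (2) uses the same pair throughout. A third reversal within $I$ is impossible.

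## 5 Numerical Examples

The following values come from (3)–(7). Take $\alpha=3/2$. Let $L$ be risky, with $(m_L,p_L,\kappa_L)=(1,0.4,1)$, and let $H$ cost exactly $2$.

**An interior target.** If $p_H=0.7$, then $\rho=1/8$ and $y^*=4/3$. At $B=9T/8$, the router gives the first $5/8$ of the stream to the risky model and then mixes $L$ and $H$ in the ratio $2:1$. The values are
$$V_T(B)=\tfrac7{16}T+\tfrac{7\sqrt2}{20}\sqrt T+o(\sqrt T),\qquad V_T^{\pi_{\rm ev}}(B)=\tfrac7{16}T+\tfrac{7\sqrt2}{30}\sqrt T+o(\sqrt T).$$
Both exceed the fluid value, because (2) charges for the overshoot of the crossing call.

**Risky calls first.** If $p_H=0.5$, then $\rho=3/8>2^{-3/2}$ and $y^*=m_H$. The predictable calls now go last. They add little success probability, so their budget serves as a reserve that is cheap to give up.

**Predictable calls first.** If the tails are exchanged, so that $\kappa_L=0<\kappa_H$, then again $y^*=m_H$. This is the order that [QYZZ26] find for two-point costs, where the risky model is also the stronger one.

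## 6 Conclusion

With infinite-variance charges, the order of calls affects the solved count at scale $T^{2-\alpha}$, and even pacing generically gets that term wrong. The correction is a target for the budget per remaining task, computed from the fluid frontier, the tail index, and the ratio of two tail constants.

*Future work.* Our results are asymptotic and give no rate for the remainder. They assume that the power law persists up to the scale of the budget, which we have not tested on LLM data. Paces at a breakpoint, the case $\alpha=2$, and retries whose prompts contain earlier failures remain to be treated.

## EC.1 Proof of the Second-Order Expansion

### EC.1.1 Formal Value Theorem

Let $\mathcal O_a\subset I$ be the set of paces at which $a\in\{L,H\}$ opens.

**Theorem 1 (Second-order value).** *Let $B=\beta T$ and $T\to\infty$.*

*(i) Equation (6) holds uniformly for $\beta$ in compact subsets of $I$.*

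*(ii) Uniformly for $\beta$ and $y$ in compact subsets of the interior of $N$,*
$$\frac{V_T(B)-V_T^{\pi_y}(B)}{T^\gamma}\to\frac{\Gamma^*(\beta)-\Gamma(\beta,y)}\gamma,\qquad \frac{V_T(B)-V_T^{\pi_{\rm ev}}(B)}{T^\gamma}\to\frac{\Gamma^*(\beta)}\gamma.$$
*No change to step 2 of Algorithm 1 can reduce these limits.*

*(iii) Let $\beta$ be interior to a compact interval $N\subset\mathcal O_a$. Any policy within $o(T^\gamma)$ of optimal makes $o(T)$ expected calls to models other than $a$ before its pace first leaves $N$. With probability tending to one, this exit takes at least $cT$ calls.*

We first evaluate the pacing rules, then bound every policy by induction on the backlog. Both arguments use one expansion for a single call.

### EC.1.2 Fluid Error and One-Step Expansion

**Lemma 1.** *For all $t\ge1$ and $b\in\mathbb R$, both $V_t(b)$ and the value of the fluid list are within $Ct^{1/\alpha}$ of $\Phi(t,b)$.*

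*Proof.* Assume $b>0$. For $x\ge1$, Assumption 1 gives
$$\mathbb E[X_a;X_a>x]\le Cx^{1-\alpha},\qquad \mathbb E[X_a^2;X_a\le x]\le Cx^{2-\alpha}.\tag{8}$$
Under any policy, let $M$ be the largest absolute partial sum of the centered charges. Split each charge at $x=t^{1/\alpha}$ and center both parts. Doob's inequality for the small parts and the triangle inequality for the large parts give
$$\mathbb EM\le C(tx^{2-\alpha})^{1/2}+Ctx^{1-\alpha}\le Ct^{1/\alpha}.$$

A policy's value is the expected sum of $p_a$ over its executed calls. The mean costs of these calls total at most $b+M+\max_am_a$. Since $\Phi$ is $\lambda_0$-Lipschitz in $b$, the upper bound follows.

If service halts during the fluid list, the executed calls have total mean cost at least $b-M$. The rest of the list then has mean cost at most $M$. Its value is at most $\lambda_0M$, because $p_a\le\lambda_0m_a$. Rounding loses at most $|\mathcal M|$. ∎

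Define the loss $Y(t,b)=\nu t+\lambda b-V_t(b)$, and define $Y^\pi$ similarly. For $b>0$, equation (1) becomes
$$Y(t,b)=\min_a\{\delta_a+\mathbb EY(t-1,b-X_a)\}.\tag{9}$$
For all real $b$, we have $\nu t+\lambda b-\Phi(t,b)=D(t,b)+\bar D(t,b)$, where
$$D(t,b)=\sum_{j\le k}w_j(\mu_jt-b)_+,\qquad \bar D(t,b)=\sum_{j>k}w_j(b-\mu_jt)_+.$$
Indeed, both sides vanish for $b/t\in I$ and have the same kinks.

The function $g$ is singular at $m_L$, so we also need a perturbed version. For $0\le\eta<\mu_k-\mu_{k-1}$, define $D_\eta,g_\eta,\sigma_\eta$ by replacing $\mu_k$ with $\mu_k-\eta$ in their sums. The weights $w_j$, the means $m_L,m_H$, and the function $\kappa(\cdot)$ stay fixed. Define $\Gamma_\eta^*$ and $W_\eta$ from these through (4)–(5).

For a function $Z$, write $\Delta_aZ(t,b)=\mathbb EZ(t-1,b-X_a)-Z(t,b)$.

**Lemma 2.** *Let $u$ be $C^1$ with compact support, and let $Z(t,b)=D_\eta(t,b)+t^\gamma u(b/t)$. As $t\to\infty$, uniformly for $z=b/t$ in compact subsets of $(m_L-\eta,\infty)$,*
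$$\Delta_aZ(t,b)=t^{1-\alpha}\big[\kappa_ag_\eta(z)-\gamma u(z)+(z-m_a)u'(z)+o(1)\big].$$
*The error is uniform over families in which $u$ and $u'$ are uniformly bounded and $u'$ has a common modulus of continuity.*

*Proof.* We have $D_\eta(t,b)=0$. Integrating the tail gives, for $\mu<z$,
$$\mathbb E\big(\mu(t-1)-b+X_a\big)_+=\frac{\kappa_a+o(1)}{\alpha-1}\big(t(z-\mu)\big)^{1-\alpha}.$$
Summing over the breakpoints yields the first term.

The next pace is $z+h$ with $h=(z-X_a)/(t-1)$. The difference between $(t-1)[u(z+h)-u(z)]$ and $(z-X_a)u'(z)$ is at most $|z-X_a|$ times the modulus of continuity of $u'$ at $|h|$. Its expectation tends to zero uniformly, by dominated convergence. Finally, $(t-1)^\gamma-t^\gamma=-(\gamma+o(1))t^{1-\alpha}$. ∎

For a mean charge $m\in[m_L,m_H]$, define
$$\mathcal A_\eta u(z,m)=\kappa(m)g_\eta(z)-\gamma u(z)+(z-m)u'(z).$$
Using $\kappa(z)=\kappa(\mu)+\kappa'\cdot(z-\mu)$ term by term gives $(\kappa g_\eta)'=\gamma\kappa'g_\eta-\sigma_\eta$. Hence, if $u=(\kappa g_\eta-A)/\gamma$ and $A$ is differentiable at $z\in I$,
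$$\mathcal A_\eta u(z,m)=A(z)-\frac{z-m}\gamma\big(\sigma_\eta(z)+A'(z)\big).\tag{10}$$
In particular, for $a\in\{L,H\}$,
$$A'(z)=\frac{\gamma A(z)}{z-m_a}-\sigma_\eta(z)\quad\Longrightarrow\quad\mathcal A_\eta u(z,m)=A(z)\,\frac{m-m_a}{z-m_a}.\tag{11}$$
The last fraction is nonnegative, and it vanishes only at $m=m_a$.

### EC.1.3 Value of the Pacing Rules

Take $\eta=0$. Index a run by its backlog, with balance $b_t$, pace $z_t$, and action $a_t$. Let $\tau$ be the backlog at which the pace first leaves $N$, with $\tau=1$ if it has not left earlier. Let $R$ be the conditional expected solved count from that state onward. For any policy, telescoping gives
$$Y^\pi(T,B)-Z(T,B)=\mathbb E\sum_{t=\tau+1}^T\big[\delta_{a_t}+\Delta_{a_t}Z(t,b_t)\big]+\mathbb E\big[\nu\tau+\lambda b_\tau-R-Z(\tau,b_\tau)\big].\tag{12}$$

Let $m(z)$ be the mean charge that the rule chooses at pace $z$. For $\pi_y$, take $A=\Gamma(\cdot,y)$. Differentiating (4) gives the premise of (11), with $a=L$ below $y$ and $a=H$ above it. Both one-sided derivatives at $y$ equal $-\sigma(y)$, so $A$ is $C^1$. For even pacing, take $A=0$ and use (10).

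In both cases $u=(\kappa g-A)/\gamma$ satisfies $\mathcal A_0u(z,m(z))=0$ on $N$. Extend $u$ linearly beyond $N$ and multiply by a fixed smooth cutoff. By Lemma 2, the sum in (12) has expectation $o(T^\gamma)$. This is uniform in $y$, because $\partial_z\Gamma(z,y)$ is jointly continuous.

For the terminal term, $b_\tau\le m_H(\tau+1)$ gives $\bar D(\tau,b_\tau)\le C$. Lemma 1 and $\gamma<1/\alpha$ then bound its absolute value by $C\,\mathbb E\tau^{1/\alpha}$. We claim that
$$\mathbb E\tau\le CT^\gamma.\tag{13}$$

Let $N_0$ be a compact interval in the interior of $N$ that contains $\beta$ and $y$. Choose a $C^2$ function $\varphi:\mathbb R\to[0,1]$ that is zero on $N_0$, one outside $N$, and monotone on each side of $N_0$. Both rules satisfy $(z-m(z))\varphi'(z)\le0$ on $N$. The Taylor remainder of $\varphi$ is at most $C\min\{h^2,|h|\}$. For $z\in N$, the next charge $X$, and $h=(z-X)/(t-1)$, the bounds (8) therefore give
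$$\mathbb E[(t-1)\varphi(z+h)]-t\varphi(z)\le C\,\mathbb E\min\Big\{\frac{(z-X)^2}{t-1},\,|z-X|\Big\}\le Ct^{1-\alpha}.$$
Summing yields $\mathbb E\tau\le1+\mathbb E[\tau\varphi(z_\tau)]\le CT^\gamma$, which is (13).

By Jensen's inequality, the terminal term is $O(T^{\gamma/\alpha})$. Thus
$$Y^\pi(T,\beta T)=u(\beta)T^\gamma+o(T^\gamma).\tag{14}$$
By Lemma 1, any other continuation after $\tau$ gains at most $O(T^{\gamma/\alpha})$. Part (ii) will therefore follow from part (i).

### EC.1.4 Matching Bound for All Policies

*Step 1: the Bellman inequality holds almost everywhere.* This step applies to every admissible $\eta$, and we suppress $\eta$ in $\Gamma_L,\Gamma_H,\Gamma^*$. Let $P_a$ be an antiderivative of $|z-m_a|^{-\gamma}\sigma_\eta(z)$ on $I$. Then
$$\Gamma_a(z)=|z-m_a|^\gamma\Big[\sup_yP_a(y)-P_a(z)\Big],$$
where $y\ge z$ for $L$ and $y\le z$ for $H$. These suprema are finite, because $\sigma_\eta$ is bounded below on $I$ and bounded near $m_H$.

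Each running supremum is locally Lipschitz, and it is locally constant wherever $\Gamma_a>0$. Hence $\Gamma_a$ is locally Lipschitz. Wherever it is positive, it is $C^1$ and satisfies the premise of (11).

Let $\Gamma^*$ be differentiable at $z$. If $\Gamma^*(z)=\Gamma_a(z)>0$, then $\Gamma^*-\Gamma_a$ has a minimum at $z$, so the derivatives agree and (11) applies. If $\Gamma^*(z)=0$, then its derivative vanishes. Also $\sigma_\eta(z)=0$, since otherwise a nearby target would have positive gain, and so (10) gives zero. We conclude that
$$\mathcal A_\eta W_\eta(z,m)\ge0\quad\text{for almost every }z\in I\text{ and all }m\in[m_L,m_H].\tag{15}$$

*Step 2: smoothing.* Fix $\eta,\epsilon>0$ and $\theta\in(0,1)$. Let $\xi$ be uniform on the middle third of $I$, and put
$$x=\theta z+(1-\theta)\xi,\qquad \tilde m=\theta m+(1-\theta)\xi,\qquad u(z)=\mathbb EW_\eta(x)-\epsilon.$$
Let $\zeta=\min\{\eta/2,\,(1-\theta)(m_H-m_L)/6\}$ and $I_\zeta=[m_L-\zeta,m_H+\zeta]$. For $z\in I_\zeta$, the point $x$ stays in a compact subset of $I$.

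As a moving average of a Lipschitz function, $u$ is $C^1$ on $I_\zeta$, and $(z-m)u'(z)=\mathbb E[(x-\tilde m)W_\eta'(x)]$. Since $\tilde m\in[m_L,m_H]$, inequality (15) gives
$$\mathcal A_\eta u(z,m)\ge\gamma\epsilon+\kappa(m)g_\eta(z)-\mathbb E[\kappa(\tilde m)g_\eta(x)]\ge\gamma\epsilon/2.$$
The last inequality holds for all $\theta$ close to one, by uniform continuity of $g_\eta$ on $[m_L-\eta/2,m_H+\eta/2]$. Extend $u$ to a compactly supported $C^1$ function, and form $Z$ as in Lemma 2.

*Step 3: induction on the backlog.* By Lemma 2, there is $t_0\ge1$ such that $\delta_a+\Delta_aZ(t,b)\ge0$ for every model whenever $t>t_0$ and $b/t\in I_\zeta$. For $L$ and $H$ this uses Step 2. For the other models it uses $\delta_a>0$.

At every state, Lemma 1 gives
$$Y-Z\ge(D-D_\eta)+\bar D-Ct^{1/\alpha}.$$
The first two terms are nonnegative. Their sum is at least $\min\{w_k,w_{k+1}\}\zeta t$ when $b/t\notin I_\zeta$. Hence there is $C_0$ with $Y\ge Z-C_0$ whenever $t\le t_0$ or $b/t\notin I_\zeta$.

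At any other state we have $b>0$, so (9) and induction on $t$ give
$$Y(t,b)\ge\min_a\{\delta_a+\mathbb EZ(t-1,b-X_a)\}-C_0\ge Z(t,b)-C_0.$$
In particular, $Y(T,\beta T)\ge u(\beta)T^\gamma-C_0$. Let $T\to\infty$, then $\theta\to1$, then $\epsilon\to0$. This gives $\liminf T^{-\gamma}Y(T,\beta T)\ge W_\eta(\beta)$, uniformly on compact subsets of $I$.

*Step 4: removing $\eta$.* As $\eta\to0$, we have $g_\eta\to g$ and $\sigma_\eta\to\sigma$ uniformly on compact subsets of $(m_L,m_H]$. The terms of $\sigma_\eta$ with $j<k$ are bounded on $I$, and $\kappa(m_L-\eta)\ge-C\eta$. Therefore
$$\int_{m_L}^{m_L+s}(-\sigma_\eta)_+\,dz\le C(s+\eta^\gamma).$$
The weights in (4) are at most one. So moving a target below $m_L+s$ adds at most this amount to its gain. Letting $\eta\to0$ and then $s\to0$ gives $\limsup\Gamma_\eta^*\le\Gamma^*$, and hence $\liminf W_\eta\ge W$, uniformly on compact sets.

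This proves $Y(T,\beta T)\ge(W(\beta)-o(1))T^\gamma$. Conversely, $\Gamma^*$ is continuous, so finitely many targets approximate it to any accuracy on a compact set. Applying (14) to these targets gives the reverse inequality. Parts (i) and (ii) follow.

### EC.1.5 Necessity of the Opening Model

The set $\mathcal O_a$ is open, and $\Gamma^*=\Gamma_a>0$ on it. Choose a compact interval $N'\subset\mathcal O_a$ with $N$ in its interior. Take $\eta=0$ and a compactly supported $C^1$ function $u$ equal to $W$ on $N'$. By (11), Lemma 2, and the positivity of the other reduced costs, uniformly for paces in $N$,
$$\delta_{a'}+\Delta_{a'}Z\ge t^{1-\alpha}\big(c\,\mathbb I\{a'\ne a\}-o(1)\big).$$

The terminal term in (12) is at least $\mathbb E(Y-Z)(\tau,b_\tau)$. The event $z_\tau\in N'$ contributes $o(T^\gamma)$, by part (i). For large $t$, a step from $N$ to the complement of $N'$ requires a charge of at least $ct$. Hence $\Pr(\tau=t,\,z_\tau\notin N')\le Ct^{-\alpha}$. By Lemma 1, this event contributes at least $-C\sum_{t\le T}t^{1/\alpha-\alpha}=-o(T^\gamma)$.

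For a policy within $o(T^\gamma)$ of optimal, the left side of (12) is $o(T^\gamma)$. Since $t^{1-\alpha}\ge T^{1-\alpha}$, the expected number of calls to other models before $\tau$ is $o(T)$.

Finally, the first $cT$ calls cost at most $cT\max_am_a+M$, where $\mathbb EM=o(T)$ as in Lemma 1. For small $c$, the pace therefore stays in $N$ during these calls with probability tending to one. This completes the proof of Theorem 1. ∎

## EC.2 Backlog and the Optimal Opening Model

**Theorem 2 (At most two reversals).**

*(i) The set $\{z\in I:\sigma(z)<0\}$ is an interval $(\beta_1,\beta_2)$, where we put $\beta_1=\beta_2=m_H$ if it is empty. We have $\Gamma^*(\beta)=\max\{\Gamma(\beta,\beta_1),\Gamma(\beta,m_H)\}$, and this is positive for $\beta\ne\beta_1$. For some $\beta_3\in[\beta_1,m_H]$,*
$$\mathcal O_H=(\beta_1,\beta_3),\qquad \mathcal O_L=(m_L,\beta_1)\cup(\beta_3,m_H).$$

*(ii) All three intervals are nonempty exactly when $m_L<\beta_1<m_H$ and*
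$$S_L:=\int_{\beta_1}^{m_H}\frac{\sigma(z)\,dz}{(z-m_L)^\gamma}\;<\;0\;<\;\int_{\beta_1}^{m_H}\frac{\sigma(z)\,dz}{(m_H-z)^\gamma}=:S_H.$$
*For every $\alpha\in(1,2)$, some three-model menu satisfies this condition.*

*(iii) If $k=1$, the target (7) is optimal at every $\beta\in I$.*

*Proof.* **(i)** For $s>0$, a nonzero sum $F(z)=\sum_{j\le k}c_j(z-\mu_j)^{-s}$ has at most as many zeros on $(m_L,\infty)$, counted with multiplicity, as $(c_j)$ has sign changes. This is clear when there are no sign changes. Otherwise, discard zero coefficients and choose $x$ between two consecutive nodes at which the sign changes. Then
$$\frac d{dz}\big[(z-x)^sF(z)\big]=s(z-x)^{s-1}\sum_jc_j(x-\mu_j)(z-\mu_j)^{-s-1}.$$
The new coefficients have one sign change fewer, so Rolle's theorem completes the induction.

For $\sigma$, the coefficients with $j\ge1$ have the signs of the affine function $\kappa$. Including $j=0$ gives at most two sign changes. If $\kappa_L>0$, then $\sigma$ is positive near $m_L$ and has at most two zeros. If $\kappa_L=0$, then $\kappa(\mu_j)<0$ for all $j<k$, and $\sigma$ has at most one zero. In either case its negative set is an interval.

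For $\beta<\beta_1$, this sign pattern gives $\Gamma_H=0<\Gamma_L$, with a best target at $\beta_1$ or $m_H$. For $\beta>\beta_1$, it gives
$$\Gamma_H(\beta)=\Gamma(\beta,\beta_1)_+,\qquad \Gamma_L(\beta)=\Gamma(\beta,m_H)_+.$$
The first is positive if $\beta\le\beta_2$, and the second is positive if $\beta\ge\beta_2$. Thus $\Gamma_L-\Gamma_H$ has the sign of $d(\beta)=\Gamma(\beta,m_H)-\Gamma(\beta,\beta_1)$. Differentiating (4) gives
$$d'(\beta)=\gamma\Big[\frac{\Gamma(\beta,m_H)}{\beta-m_L}+\frac{\Gamma(\beta,\beta_1)}{m_H-\beta}\Big].\tag{16}$$
At a zero of $d$, both gains are equal and positive, so $d'>0$. Hence $d$ has at most one zero in $(\beta_1,m_H)$ and crosses it upward. This defines $\beta_3$.

At an interior point $\beta=\beta_1$, we have $\Gamma_H=0$ and $\Gamma_L=\Gamma(\beta_1,m_H)_+$. If the latter is positive, then $\beta_3=\beta_1$ and $L$ opens there too. In that case the two pieces of $\mathcal O_L$ are understood to merge into $I$.

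**(ii)** Assume $m_L<\beta_1<m_H$. If $\beta_2=m_H$, then $\beta_3=m_H$ and $S_H<0$, so both statements fail. Let $\beta_2<m_H$.

We have $d(\beta_1)=(\beta_1-m_L)^\gamma S_L$. If $S_L=0$, both gains are positive just right of $\beta_1$, and (16) gives $d>0$ there. Hence $\beta_3>\beta_1$ exactly when $S_L<0$.

For $\beta>\beta_2$,
$$\Gamma(\beta,\beta_1)=-(m_H-\beta)^\gamma S_H+\int_\beta^{m_H}\Big(\frac{m_H-\beta}{m_H-z}\Big)^\gamma\sigma(z)\,dz.$$
The integral is $O(m_H-\beta)$. If $S_H>0$, the expression is therefore negative near $m_H$, and $L$ opens there. If $S_H\le0$, it is at least $\int_\beta^{m_H}\sigma>\Gamma(\beta,m_H)$, and $H$ opens. Hence $\beta_3<m_H$ exactly when $S_H>0$.

For the example, take three models with means $1$, $m_L=2+s$, and $m_H$. Choose slopes $\lambda_0>\lambda_1>\lambda_2>0$ with $\lambda_1/\lambda_0<1-2^{1-\alpha}$, and set $\kappa(z)=z-2$. Then
$$\sigma(z)=2\lambda_0z^{-\alpha}-(\lambda_0-\lambda_1)(z-1)^{-\alpha}+(\lambda_1-\lambda_2)\,s\,(z-m_L)^{-\alpha},$$
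which does not depend on $m_H$.

The first two terms have a negative sum at $z=2$, and hence at some $\bar z>2$. For small $s>0$, we get $\sigma(\bar z)<0$. Since $\sigma$ is positive near $m_L$ and for large $z$, it is negative exactly on a bounded interval $(\beta_1,\beta_2)$ with $\beta_1>m_L$. Because $\beta_1>2$,
$$(\alpha-1)\int_{\beta_1}^\infty\sigma\ \ge\ \lambda_0\big[2\beta_1^{1-\alpha}-(\beta_1-1)^{1-\alpha}\big]>0.$$
We can thus choose $m_H>\beta_2$ with $\int_{\beta_1}^{m_H}\sigma=0$. On this range $\sigma$ is first negative and then positive. The decreasing weight therefore gives $S_L<0$, and the increasing weight gives $S_H>0$.

Scale all slopes so that $p_H\le1$. Any mean $m>0$ and tail constant $\kappa\ge0$ can be realized: use the tail $\kappa x^{-\alpha}$ beyond a large cutoff, and put the remaining mass at one point chosen to match the mean.

**(iii)** If $k=1$, then
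$$z^\alpha\sigma(z)=(\lambda_0-\lambda_1)\kappa_L(1-m_L/z)^{-\alpha}-\lambda_0\kappa(0),$$
where
$$\lambda_0=\frac{p_L}{m_L},\qquad \lambda_1=\frac{p_H-p_L}{m_H-m_L},\qquad \kappa(0)=\frac{\kappa_Lm_H-\kappa_Hm_L}{m_H-m_L}.$$
If $\kappa(0)\le0$, this is positive throughout. Otherwise it has the sign of $\rho-(1-m_L/z)^\alpha$. Thus, on $I$, the function $\sigma$ is positive below $y^*$ and negative above it. By (4), $y^*$ maximizes $\Gamma(\beta,\cdot)$. ∎

## EC.3 Learning the Target from Two-Bit Labels

The policy $\hat\pi_J$ knows only $T$, $B$, the list of models, and an integer $J\ge5$. It pays for all exploration from the budget and acts arbitrarily if any quantity below is undefined.

1. Call every model $\lceil\log T\rceil^3$ times. Estimate $p_a$ and $m_a$ by the median of $\lceil\log T\rceil^2$ block means. Solve the estimated program (2) to identify the breakpoints and the pair $L,H$.
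2. Call each model of that pair $\lceil\sqrt T\rceil$ times. For $i=1,2$, let $n_{a,i}$ count the charges of model $a$ above $iT^{1/4}$. Set
$$\hat\alpha=\log_2\frac{n_{L,1}+n_{H,1}}{n_{L,2}+n_{H,2}},\qquad \hat\kappa_a=\frac{n_{a,1}}{n_{L,1}+n_{H,1}}.$$
3. Put $\hat y_i=\hat m_L+i(\hat m_H-\hat m_L)/J$. Choose the target among $\hat y_2,\dots,\hat y_{J-2}$ that maximizes the estimated $\Gamma(\beta,\cdot)$. Run Algorithm 1 with $N=[\hat y_1,\hat y_{J-1}]$, computing the final list from the estimates.

Step 2 uses a three-valued label per call, so two bits suffice. Unlike the warm-start quantile edges of [QYZZ26], its edges move into the tail as $T$ grows.

**Theorem 3 (Learning at second order).** *For every $\beta\in I$,*
$$\lim_{J\to\infty}\ \limsup_{T\to\infty}\ T^{-\gamma}\big[V_T(\beta T)-V_T^{\hat\pi_J}(\beta T)\big]=0.$$

*Proof.* Let $y_i$ be the grid built from the true means. Fix $J$ with $\beta\in(y_2,y_{J-2})$, and fix a small $\epsilon>0$. For the analysis, draw all exploration samples even if service has halted. Call a run *good* if exploration costs at most $\epsilon T$ and the estimates are within $\epsilon$ of $p_a$, $m_a$, $\alpha$, and $\kappa_a/(\kappa_L+\kappa_H)$, respectively.

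For large $T$, each block mean is $\epsilon$-accurate with probability at least $3/4$, by the weak law of large numbers. Hoeffding's inequality bounds the failure probability of each median by $\exp(-(\log T)^2/8)$. By Assumption 2, accurate medians identify the correct breakpoint models and the correct pair.

For that pair, $n_{a,i}$ is binomial with mean $(\kappa_ai^{-\alpha}+o(1))T^{\gamma/4}$. By Bernstein's inequality, the tail estimates fail with probability at most $C\exp(-cT^{\gamma/4})$.

Exploration uses $O(\sqrt T)$ calls. Truncating charges at $T$ and applying Chebyshev's inequality with (8) shows that their total exceeds $\epsilon T$ with probability $O(T^{1/2-\alpha})$.

Telescope as in (12), with $Z=0$, up to the end of exploration or the end of service. Bad runs contribute at most $O(T)\cdot O(T^{1/2-\alpha})=o(T^\gamma)$ to $Y^{\hat\pi_J}$. On good runs, the reduced costs total $O(\log^3T)$, because step 2 uses only $L$ and $H$.

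On a good run, step 3 starts with backlog $T-o(T)$ and pace $\beta+O(\epsilon)$. The gain (4) is continuous in its parameters at interior targets and linear in $(\kappa_L,\kappa_H)$. The chosen target therefore has gain at least $\max_{2\le i\le J-2}\Gamma(\beta,y_i)$, less a quantity that vanishes with $\epsilon$.

The estimates in EC.1.3 are uniform over the possible bands and targets, since one function $\varphi$ serves for all of them. At backlog $\tau$, the estimated fluid list has true mean cost at most $(b_\tau)_++\epsilon\tau$ and planned value at least $\Phi(\tau,b_\tau)-C\epsilon\tau-C$. The proof of Lemma 1 then shows that it loses at most an additional $C\epsilon\tau$. By (13), the expectation of this loss is $O(\epsilon T^\gamma)$.

Combining (14) with Theorem 1(i) and letting $\epsilon\to0$ bounds the limit superior by
$$\frac1\gamma\Big[\Gamma^*(\beta)-\max_{2\le i\le J-2}\Gamma(\beta,y_i)\Big].$$
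This tends to zero as $J\to\infty$, because $\Gamma(\beta,\cdot)$ is continuous on $I$. ∎
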